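# The Handicap of a Sufficient Matrix as a Condition Number

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The handicap $\hat\kappa$ of a sufficient matrix enters the complexity bounds of interior point methods in the manner of a condition number. We show that it is one. If $A$ is sufficient but not positive semidefinite, then $\sqrt{2+4\hat\kappa(A)}$ is exactly the reciprocal distance, under the worst scaling $DAD$, from the normalized complementarity problem to the horizontal problems having no complementary basis. We also give two bounds for the handicap that do not depend on the order. Finally, we show that on the sufficient matrices of order $n\geqslant2$ the handicap is continuous at $A$ if and only if no two nested principal minors of $A$ of consecutive orders both vanish. This disproves a conjecture of Väliaho and gives its correct form.

## 1. INTRODUCTION

Following Cottle, Pang, and Venkateswaran [6], we call $A\in\mathbb R^{n\times n}$ *column sufficient* if the products $x_i(Ax)_i$ can be all nonpositive only by being all zero, and *sufficient* if both $A$ and $A^T$ have this property. The class **SU** of sufficient matrices lies between the classes $\mathbf P$ and $\mathbf P_0$ of matrices whose principal minors are positive and nonnegative, respectively. We assume throughout that $n\geqslant2$.

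For $z\in\mathbb R^n$ put $s_\pm(z)=\sum_i\max\{\pm z_i,0\}$, and let $x*y$ be the vector with components $x_iy_i$. Let $\hat t(A)$ be the least $t\geqslant0$ such that

$$s_-(x*Ax)\leqslant t\,s_+(x*Ax)\qquad\text{for all}\quad x\in\mathbb R^n,\tag{1.1}$$

with $\hat t(A)=\infty$ if there is no such $t$. By [10, 9, 16], $A$ is sufficient exactly when $\hat t(A)<\infty$. Its *handicap* $\hat\kappa(A)$ is then given by

$$1+4\hat\kappa(A)=\max\{1,\hat t(A)\}.$$

The handicap vanishes precisely for the positive semidefinite (psd) matrices, symmetric or not. It governs the complexity bounds of interior point methods for the linear complementarity problem [10, 11].

Väliaho [17] gave a finite method for computing the handicap, proved its invariance under transposition, and conjectured that it is continuous on **SU**. E.-Nagy and Végh [8] bounded it exponentially in the encoding length of a rational matrix. Ma, Végh, and Vladu [11] proved that, for sufficient $A$,

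$$\sup_D\|(I+DAD)^{-1}\|=\frac{1+2\hat\kappa(A)}{\sqrt{1+4\hat\kappa(A)}}.\tag{1.2}$$

Here and below $D$ runs over the positive diagonal matrices. The scalings $DAD$ are those occurring in the Newton equations of interior point methods.

A condition number is typically the reciprocal of the distance to a set of ill-posed problems; see Demmel [7] and Renegar [14], and [1, 12] for versions in terms of subspaces. We ask whether the handicap is such a quantity and, if so, which problems are the ill-posed ones. The distance to the complement of **SU** cannot serve, because it is zero for every singular psd matrix. Formula (1.2) measures the distance from $DAD$ to the matrices with eigenvalue $-1$, but having that eigenvalue is not a scaling invariant property of the problem.

The answer turns out to be the set of problems in which *all* $2^n$ complementary determinants vanish. This set is defined by ranks alone. So, on $\mathbf P_0$, the handicap can be defined without reference to the signs of the products $x_i(Ax)_i$.

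Sections 2 and 3 contain known results and the basic properties of the distance. In Section 4 we prove the distance formula for all $\mathbf P_0$-matrices, and deduce for this class an inertia criterion for the handicap and a combinatorial criterion for sufficiency. Section 5 gives two bounds which involve neither scalings nor the order. One of them concerns $\mathbf P_0$-matrices outside an algebraic set $\Gamma$, and bounds the handicap by the inverse square of the relative distance to $\Gamma$. In Section 6 we show that the discontinuities of the handicap are exactly the sufficient matrices in $\Gamma$.

## 2. PRELIMINARIES

Let $N=\{1,\dots,n\}$. We write $R+k$ and $R-k$ for $R\cup\{k\}$ and $R\setminus\{k\}$, and $\triangle$ for symmetric difference. The submatrix of $A$ with rows in $R$ and columns in $S$ is $A_{RS}$; the empty matrix has determinant one. The $i$th coordinate vector is $e_i$. Unless otherwise indicated, norms and distances are Euclidean for vectors and spectral for matrices. Singular values $\sigma_i$, and eigenvalues $\lambda_i$ of symmetric matrices, are numbered in decreasing order.

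For $v=(x,y)\in\mathbb R^{2n}$ we put $v_R=(x_R,y_R)$ and abbreviate $s_\pm(v)=s_\pm(x*y)$. The *graph* of $A$ is $G(A)=\{(x,Ax)\mid x\in\mathbb R^n\}$. The map

$$\varphi_D(x,y)=(D^{-1}x,Dy)$$

preserves $x*y$ and takes $G(A)$ to $G(DAD)$. Subspaces are said to converge if their orthogonal projectors do. The set of $n$-dimensional subspaces of $\mathbb R^{2n}$ is then compact.

If $A_{FF}$ is nonsingular, exchanging $x_F$ and $y_F$ turns $G(A)$ into the graph of a matrix $\mathscr P_FA$, called a *principal pivotal transform* of $A$. The case $F=\varnothing$ is allowed.

THEOREM 2.1 [3, 5]. *Let $B=\mathscr P_FA$. Then*

$$\det B_{KK}=\det A_{F\triangle K,F\triangle K}/\det A_{FF}\qquad\text{for all}\quad K\subset N.$$

*Moreover, $\mathscr P_FA^T=EB^TE$ for a diagonal matrix $E$ with diagonal elements $\pm1$.*

Thus principal pivoting preserves $\mathbf P$ and $\mathbf P_0$. It clearly preserves $\hat t$ too.

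THEOREM 2.2 [3]. *Let $A$ be sufficient, $a_{kk}=0$, and $i\neq k$. Then $a_{ik}$ and $a_{ki}$ are either both zero or of opposite signs.*

We shall also use the following standard facts [5]. If $A\in\mathbf P_0$, then $A+\epsilon I\in\mathbf P$ for $\epsilon>0$. If $A\in\mathbf P$, then $s_+(v)>0$ for every nonzero $v\in G(A)$. In this case $\hat t(A)$ is the maximum of $s_-(v)/s_+(v)$, and a vector attaining it will be called a *maximizer*. It follows that $\hat t$ is continuous on the open set $\mathbf P$. For arbitrary matrices, passing to the limit in (1.1) gives

$$A_k\to A\quad\Rightarrow\quad\hat t(A)\leqslant\liminf\hat t(A_k).\tag{2.1}$$

THEOREM 2.3 [17, Theorems 3.6, 4.1, 6.2]. *Let $A$ be sufficient.*

(i) *$\hat\kappa(A+\epsilon I)\leqslant\hat\kappa(A)$ for $\epsilon\geqslant0$.*

(ii) *If $n=2$ and $A$ is not psd, then*

$$\hat t(A)=\frac{\max\{a_{12}^2,a_{21}^2\}}{\left(\sqrt{a_{11}a_{22}}+\sqrt{\det A}\right)^2}.$$

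*For $A\notin\mathbf P$ this equals $\max\{|a_{12}/a_{21}|,|a_{21}/a_{12}|\}$.*

(iii) *If $n\geqslant3$ and $A\notin\mathbf P$, then $\hat\kappa(A)$ is the largest handicap of a principal submatrix of order $n-1$ of a principal pivotal transform of $A$.*

THEOREM 2.4 [13]. *Given $n$ finite sets of vectors, one can choose $n$ linearly independent vectors, one from each set, if and only if the union of any $r$ of the sets has rank at least $r$, for $r=1,\dots,n$.*

## 3. THE DISTANCE TO ILL-POSEDNESS

For $H\in\mathbb R^{n\times2n}$ consider the horizontal linear complementarity problem

$$Hv=b,\qquad v=(x,y)\geqslant0,\qquad x*y=0.\tag{3.1}$$

A *complementary submatrix* of $H$ contains exactly one of the columns $i$ and $n+i$ for each $i\in N$. Let $\Sigma$ be the set of those $H$ whose complementary submatrices are all singular. Equivalently, $H\in\Sigma$ if and only if (3.1) is unsolvable for almost every $b$. These are our ill-posed problems.

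For an $n$-dimensional subspace $V\subset\mathbb R^{2n}$, choose $H$ with orthonormal rows and null space $V$, and define

$$\delta(V)=\operatorname{dist}(H,\Sigma).$$

Two choices of $H$ differ by an orthogonal left factor, so $\delta(V)$ is well defined. For nonsingular $T$ we have $T\Sigma=\Sigma$, whence $\operatorname{dist}(TH,\Sigma)\leqslant\|TH\|\,\delta(V)$. So $\delta(V)$ is the relative distance to ill-posedness when the equations of (3.1) are written in their most favorable form.

The ordinary problem with matrix $A$ is (3.1) with $H=[A,-I]$. Accordingly we put

$$H(A)=(I+AA^T)^{-1/2}[A,-I],\qquad\delta(A)=\delta(G(A))=\operatorname{dist}(H(A),\Sigma).$$

THEOREM 3.1. *The function $V\mapsto\delta(V)$ is continuous, and*

$$\delta(V)=\min_{\varnothing\neq R\subsetneq N}\ \min_{\substack{U\subset V\\ \dim U=|R|+1}}\ \max_{\substack{v\in U\\ \|v\|=1}}\|v_{N\setminus R}\|.\tag{3.2}$$

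*Proof.* Let $H$ be as in the definition of $\delta(V)$. For $R\neq\varnothing$ put $r=|R|$, and let $H_R$ consist of the columns $i$ and $n+i$ with $i\in R$. By Theorem 2.4, $\Sigma$ is the union over $R$ of the sets on which this submatrix has rank less than $r$. The Eckart–Young theorem therefore gives

$$\delta(V)=\min_{R\neq\varnothing}\sigma_r(H_R).$$

All these singular values are at most one, and $R=N$ gives one, so $R=N$ may be omitted.

Let the columns of $Y\in\mathbb R^{2n\times n}$ be an orthonormal basis of $V$, and let $Y_R$ consist of the rows $i$ and $n+i$ with $i\in R$. From $H^TH+YY^T=I$ we obtain $H_R^TH_R+Y_RY_R^T=I_{2r}$. Hence, for $1\leqslant r<n$,

$$\sigma_r(H_R)^2=1-\lambda_{r+1}(Y_RY_R^T)=1-\lambda_{r+1}(Y_R^TY_R).$$

The middle expression depends continuously on the projector $YY^T$. The Courant–Fischer theorem, applied to the last one, yields (3.2). ∎

THEOREM 3.2. *If $0\leqslant t<\infty$ and $s_-\leqslant ts_+$ on the $n$-dimensional subspace $V$, then $\delta(V)^{-2}\leqslant1+t$.*

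*Proof.* Any $U$ in (3.2) contains a unit vector $v$ with $x_R+y_R=0$. For this vector,

$$\|v_R\|^2\leqslant2s_-(v)\leqslant2ts_+(v)\leqslant t\|v_{N\setminus R}\|^2.$$

So $1\leqslant(1+t)\|v_{N\setminus R}\|^2$. ∎

To reverse this inequality we have to produce a whole subspace $U$ from a single extremal vector. The tool is the following form of the second order condition on which the method of [17, Section 5] rests.

THEOREM 3.3. *Let $s_-\leqslant ts_+$ on a subspace $V\subset\mathbb R^{2n}$, with equality at $\hat v=(\hat x,\hat y)\in V$. Put*

$$R=\{i\mid\hat x_i\hat y_i<0\},\qquad S=\{i\mid\hat x_i\hat y_i>0\},\qquad Z=N\setminus(R\cup S),\tag{3.3}$$

*and assume that $v_Z=0$ for all $v\in V$. Then the quadratic form*

$$q(v)=x_R^Ty_R+t\,x_S^Ty_S$$

*is nonnegative on $V$, and its derivative at $\hat v$ vanishes along $V$.*

*Proof.* Near $\hat v$ in $V$ we have $q=ts_+-s_-\geqslant0$, and $q(\hat v)=0$. So the derivative vanishes. Consequently $h^2q(u)=q(\hat v+hu)\geqslant0$ for $u\in V$ and small $h$. ∎

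## 4. THE HANDICAP AS A RECIPROCAL DISTANCE

We now come to the main result.

THEOREM 4.1. *For every $A\in\mathbf P_0\cap\mathbb R^{n\times n}$,*

$$\sup_D\delta(DAD)^{-2}=1+\hat t(A).\tag{4.1}$$

*In particular, $A\in\mathbf P_0$ is sufficient if and only if $\inf_D\delta(DAD)>0$. If $A$ is sufficient but not psd, then*

$$\inf_D\operatorname{dist}(H(DAD),\Sigma)=\frac1{\sqrt{2+4\hat\kappa(A)}}.$$

*Proof.* Let $t=\hat t(A)$. Theorem 3.2 gives $\leqslant$ in (4.1). Because $\delta\leqslant1$, we may assume that $t>0$. Let $\Omega$ be the closure of the set of subspaces $G(DAD)$. It is compact and invariant under all $\varphi_D$.

Choose $v^k\in G(A)$ with

$$s_-(v^k)>0,\qquad s_+(v^k)+s_-(v^k)=1,\qquad s_+(v^k)/s_-(v^k)\to1/t,$$

where $1/\infty=0$. Then choose $D_k$ so that the components of $\varphi_{D_k}v^k$ satisfy $|x_i|=|y_i|$ if $x_iy_i\neq0$, and $|x_i|+|y_i|\leqslant1/k$ otherwise. The scaled vectors are bounded. Along a subsequence, $G(D_kAD_k)\to V\in\Omega$ and $\varphi_{D_k}v^k\to\hat v\in V$. With $R,S,Z$ as in (3.3), we have $R\neq\varnothing$ and

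$$\hat y_R=-\hat x_R,\qquad\hat y_S=\hat x_S,\qquad\hat v_Z=0,\qquad\|\hat x_S\|^2=\|\hat x_R\|^2/t.\tag{4.2}$$

*Case I.* $t=\infty$. Now $S=\varnothing$, so $\hat y=-\hat x\neq0$. Write $H(D_kAD_k)=[M_k,-L_k]$, and pass to a subsequence converging to $[M,-L]$. Then $(M+L)\hat x=0$.

Expand $\det(M_k+L_k)$ into the $2^n$ determinants obtained by taking each column from $M_k$ or from $L_k$. Each of these is a positive multiple of a principal minor of $A$. Their limits are therefore nonnegative and have the sum $\det(M+L)=0$. So all the limits vanish. Hence $[M,-L]\in\Sigma$ and $\delta(D_kAD_k)\to0$.

*Case II.* $t<\infty$. Now $S\neq\varnothing$, and $s_-\leqslant ts_+$ on every member of $\Omega$. In particular, the map $(x,y)\mapsto x+y$ is injective on every member of $\Omega$, because $x+y=0$ implies $s_+(v)=0$ and $s_-(v)=\|x\|^2$.

We first split off the indices in $Z$. Let $D(\theta)$ have the diagonal elements $\theta$ on $Z$ and one elsewhere. The Plücker coordinates of $\varphi_{D(\theta)}V$ are constant multiples of powers of $\theta$, so this subspace has a limit $V'\in\Omega$ as $\theta\to\infty$. The limit contains $\hat v$ and is invariant under the diagonal map $\varphi_{D(2)}$. It is therefore the sum of its intersections with the eigenspaces of this map. Thus $V'=V_0\oplus V_1$, where

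$$V_0=\{v\in V'\mid v_Z=0\},\qquad V_1=\{v\in V'\mid v_{R\cup S}=0\}.$$

By injectivity, $\dim V_0\leqslant|R|+|S|$ and $\dim V_1\leqslant|Z|$. Since $\dim V'=n$, both are equalities. So $x+y$ maps $V_0$ bijectively onto the vectors supported on $R\cup S$, and

$$U_0=\{(x,y)\in V_0\mid x_S+y_S=0\}$$

has dimension $|R|$. By (4.2), $\hat v\in V_0\setminus U_0$. Hence $U=U_0+\mathbb R\hat v$ has dimension $|R|+1$.

We claim that

$$\|v_R\|^2\geqslant t\|v_S\|^2\qquad\text{for all}\quad v\in U.\tag{4.3}$$

Write $v=(x,y)=(a,b)+\lambda\hat v$ with $(a,b)\in U_0$, and apply Theorem 3.3 to $V_0$. The derivative of $q$ at $\hat v$ in the direction $(a,b)$ is, by (4.2),

$$\hat x_R^T(b_R-a_R)+t\,\hat x_S^T(a_S+b_S)=\hat x_R^T(b_R-a_R).$$

It vanishes, so the two terms of $x_R-y_R=(a_R-b_R)+2\lambda\hat x_R$ are orthogonal. Therefore

$$\|x_R-y_R\|^2\geqslant4\lambda^2\|\hat x_R\|^2=4\lambda^2t\|\hat x_S\|^2=t\|x_S+y_S\|^2.$$

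Now (4.3) follows from $q(v)\geqslant0$ and the identity

$$\|v_R\|^2-t\|v_S\|^2=2q(v)+\|x_R-y_R\|^2-t\|x_S+y_S\|^2.$$

Since $v_Z=0$ on $U$, (4.3) and (3.2) give $\delta(V')^2\leqslant1/(1+t)$. Finally, $V'\in\Omega$ and $\delta$ is continuous, so $\geqslant$ holds in (4.1). ∎

EXAMPLE 4.1. Let

$$A=\begin{bmatrix}1&2m\\0&1\end{bmatrix},\qquad m>1.$$

In (3.2) we must take $U=G(A)$. The set $R=\{2\}$ gives the value one, and $R=\{1\}$ gives

$$\delta(A)^2=\max_{x\neq0}\frac{2x_2^2}{x_1^2+(x_1+2mx_2)^2+2x_2^2}=\frac1{1+m^2}.$$

By Theorem 2.3(ii), $\hat t(A)=m^2$. So here the supremum in (4.1) is attained at $D=I$.

REMARK 4.1. The assumption $A\in\mathbf P_0$ cannot be dropped. For $A=-I$ we have $\hat t(A)=\infty$, while $\delta(DAD)=1$ for all $D$.

Theorem 4.1 can be restated as an inertia theorem.

COROLLARY 4.1. *Let $A\in\mathbf P_0$ and $\kappa\geqslant0$. For $R\subset N$ let $W_R$ be the diagonal matrix with diagonal elements $1$ on $R$ and $-(1+4\kappa)$ elsewhere. Then $A$ is sufficient with $\hat\kappa(A)\leqslant\kappa$ if and only if, for all $R$ and $D$, the symmetric matrix*

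$$W_RD^{-2}+A^TW_RD^2A$$

*has at most $|R|$ positive eigenvalues.*

*Proof.* The condition is trivial for $R=\varnothing$ and $R=N$. The quadratic form of the matrix is $\|v_R\|^2-(1+4\kappa)\|v_{N\setminus R}\|^2$, where $v=\varphi_D(x,Ax)$. By (3.2), it is positive definite on a subspace of dimension $|R|+1$, for some $R$, exactly when $\delta(DAD)^{-2}>2+4\kappa$. Now apply (4.1). ∎

The rank of a symmetric matrix is attained on a nonsingular principal submatrix. A weighted version of this property singles out **SU** within $\mathbf P_0$. Given $\omega\in\mathbb R^n$, assign to $A_{RS}$ the *weight* $\sum_{i\in R}\omega_i+\sum_{j\in S}\omega_j$. The empty submatrix counts as nonsingular and principal.

COROLLARY 4.2. *A matrix $A\in\mathbf P_0$ is sufficient if and only if, for every $\omega\in\mathbb R^n$, some nonsingular square submatrix of largest weight is principal.*

*Proof.* Let $\alpha(\omega)$ be the largest weight of a nonsingular square submatrix, and $\beta(\omega)$ that of a nonsingular principal submatrix. Put $B=DAD$ with $D=\operatorname{diag}(e^{\omega_1},\dots,e^{\omega_n})$. By the Cauchy–Binet formula, the squares of the complementary determinants of $H(B)$ have the sum

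$$\frac{\sum_R(\det B_{RR})^2}{\sum_{|R|=|S|}(\det B_{RS})^2}.$$

This lies between two positive constant multiples of $e^{2\beta(\omega)-2\alpha(\omega)}$.

The matrices with orthonormal rows form a compact set. So $\delta(B)$ is bounded away from zero if and only if the above sum is, that is, if and only if $\alpha-\beta$ is bounded. Being nonnegative and positively homogeneous, $\alpha-\beta$ is bounded only if it vanishes identically. ∎

## 5. BOUNDS INDEPENDENT OF THE ORDER

We next bound the handicap by quantities computed from the unscaled matrix. The first result is auxiliary. Its proof adapts a familiar argument from weighted least squares; cf. [2].

THEOREM 5.1. *Let $A\in\mathbf P$, $\hat v\in G(A)$, and $\hat x_R*\hat y_R\leqslant0$. Fix $\lambda_i\in[0,1]$ for $i\notin R$. Then $\hat v$ is a convex combination of vectors $v\in G(A)$ satisfying*

$$x_R*y_R=0,\qquad\lambda_ix_i+(1-\lambda_i)y_i=\lambda_i\hat x_i+(1-\lambda_i)\hat y_i\quad\text{for}\quad i\notin R.$$

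*Proof.* Put $b_R=0$ and $b_i=\lambda_i\hat x_i+(1-\lambda_i)\hat y_i$ for $i\notin R$. Let $\lambda_R$ range over the cube $[0,1]^R$, put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and consider the system

$$[\Lambda+(I-\Lambda)A]x=b.$$

Its determinant $d(\lambda)$ is a convex combination of principal minors of $A$, hence positive. If $x(\lambda)$ is the solution, then by Cramer's rule both $d(\lambda)$ and $d(\lambda)x(\lambda)$ are affine in each $\lambda_i$, $i\in R$. So every $x(\lambda)$ is a convex combination of the solutions at the vertices of the cube. These solutions satisfy $x_R*y_R=0$. Finally, $\hat x=x(\lambda)$ for some $\lambda_R$, because $\hat x_R*\hat y_R\leqslant0$. ∎

Let $\mu(A)$ be the largest norm of a principal pivotal transform of $A$.

THEOREM 5.2. *If $A$ is sufficient but not psd, then $1+4\hat\kappa(A)\leqslant\mu(A)^2$.*

*Proof.* Assume first that $A\in\mathbf P$. Given $\hat v\in G(A)$, apply Theorem 5.1 with $R=\{i\mid\hat x_i\hat y_i\leqslant0\}$. For $i\notin R$ choose $\lambda_i\in\{0,1\}$ so as to fix whichever of $\hat x_i,\hat y_i$ is smaller in modulus.

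For each resulting $v$, form $w\in\mathbb R^n$ from the fixed variables for $i\notin R$ and from a vanishing variable for each $i\in R$. Then $\|w\|^2\leqslant s_+(\hat v)$. The other $n$ variables form the vector $Bw$, where $B$ is a principal pivotal transform of $A$. So $\|v_R\|^2\leqslant\mu(A)^2s_+(\hat v)$, and by convexity

$$2s_-(\hat v)\leqslant\|\hat v_R\|^2\leqslant\mu(A)^2s_+(\hat v).$$

For $A\notin\mathbf P$ we use induction on $n$. If $n=2$, some principal pivotal transform $B$ has a zero diagonal element. As $B$ is not psd, Theorem 2.2 gives $b_{12}b_{21}<0$. The off-diagonal elements of $B^{-1}$ are then $1/b_{21}$ and $1/b_{12}$, and Theorem 2.3(ii) yields $\hat t(A)\leqslant\|B\|\|B^{-1}\|\leqslant\mu(A)^2$. If $n\geqslant3$, apply Theorem 2.3(iii), noting that $\mu$ is invariant under principal pivoting and does not increase on passing to a principal submatrix. ∎

REMARK 5.1. Equality holds for $n=2$, $a_{11}=a_{22}=0$, $a_{12}=m>1$, $a_{21}=-1/m$. The Dikin–Stewart–Todd measure $\bar\chi(H)$ is the maximum of $\|C^{-1}H\|$ over the nonsingular $n\times n$ submatrices $C$ of $H$; see [15]. So, for $A$ as in the theorem,

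$$2+4\hat\kappa(A)\leqslant\bar\chi([A,-I])^2.$$

Up to sign, the elements of a principal pivotal transform are quotients of minors of $A$. Thus the theorem implies the bound $2^{O(L)}$ of [8] for rational matrices of encoding length $L$.

The quantity $\mu(A)$ can be large as soon as one principal submatrix is nearly singular. For the handicap to be large, more is needed. Define

$$\Gamma=\{A\in\mathbb R^{n\times n}\mid\det A_{TT}=\det A_{T+k,T+k}=0\text{ for some }T\subset N,\ k\in N\setminus T\},$$

and put $\gamma(A)=\operatorname{dist}(A,\Gamma)$. We have $\gamma(A^T)=\gamma(A)\leqslant\|A\|$. Note that $A\in\Gamma$ whenever some $A_{T+k,T}$ has dependent columns or some $A_{T,T+k}$ has dependent rows.

That $\mathbf P_0\setminus\Gamma\subset\mathbf{SU}$ can be seen from the order two criterion of Cottle and Guu [4]. The following theorem makes this quantitative.

THEOREM 5.3. *If $A\in\mathbf P_0\setminus\Gamma$, then $A$ is sufficient and*

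$$1+4\hat\kappa(A)\leqslant12\left(\frac{\|A\|}{\gamma(A)}\right)^2.\tag{5.1}$$

*Proof.* The right-hand side exceeds one, so it is enough to bound $t=\hat t(A)$. By (2.1), applied to $A+\epsilon I$, we may assume that $A\in\mathbf P$. We may also assume that $\|A\|=1$ and $t>0$.

For any square matrix $C$, let $\nu(C)$ be the infimum of $\|v_K\|/\|v\|$ over all nonempty index sets $K$ and all nonzero $v\in G(C)$ such that $x_iy_i=0$ for $i\notin K$. We shall prove that

$$\gamma(A)^2\leqslant6\nu(A)^2\qquad\text{and}\qquad t\,\nu(A)\nu(A^T)\leqslant2.\tag{5.2}$$

The first inequality applies to $A^T$ as well, so (5.1) follows.

Let $v\in G(A)$ and $K$ be as in the definition of $\nu(A)$. Choose $k\in K$ and put $T=\{i\notin K\mid x_i\neq0\}$. Since $y_T=0$,

$$\|A_{T+k,T}x_T\|=\|y_{T+k}-A_{T+k,K}x_K\|\leqslant|y_k|+\|x_K\|\leqslant\sqrt2\,\|v_K\|.$$

If $T\neq\varnothing$, a rank one change of $A$ of norm at most $\sqrt2\|v_K\|/\|x_T\|$ makes $A_{T+k,T}x_T$ zero and so puts $A$ in $\Gamma$. Thus $\gamma(A)\|x_T\|\leqslant\sqrt2\|v_K\|$ in all cases. Using $\gamma(A)\leqslant1$, we obtain

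$$\gamma(A)^2\|v\|^2\leqslant2\gamma(A)^2\left(\|x_T\|^2+\|x_K\|^2\right)\leqslant6\|v_K\|^2.$$

This is the first inequality in (5.2).

For the second, observe that $\nu$ is unchanged by principal pivoting and by the sign changes $C\mapsto ECE$. It does not decrease on passing to a principal submatrix, as is seen by extending $x$ with zeros.

Take a maximizer $\hat v$ for $A$, with $R,S,Z$ as in (3.3); both $R$ and $S$ are nonempty. Pivot on $\{i\mid\hat y_i=0\}$, so that $\hat x_Z=0$ afterwards, and delete the rows and columns in $Z$. The result is a $\mathbf P$-matrix $B$ with $\hat t(B)=t$. The restriction of $\hat v$, still denoted by $\hat v$, is a maximizer for $B$. By the above observations and Theorem 2.1,

$$\nu(A)\leqslant\nu(B),\qquad\nu(A^T)\leqslant\nu(B^T).$$

Let $W$ be diagonal with diagonal elements $1$ on $R$ and $t$ on $S$. By Theorem 3.3, $WB$ is psd and $(WB+B^TW)\hat x=0$.

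Apply Theorem 5.1 to $B$ and $\hat v$ with $\lambda_i=\frac12$ for $i\in S$. One of the resulting vectors $v$ has $\|v\|\geqslant\|\hat v\|\geqslant\|\hat v_R\|$. Because $x_R*y_R=0$ and $WB$ is psd, we have $x_S^Ty_S\geqslant0$. Hence

$$\|v_S\|\leqslant\|x_S+y_S\|=\|\hat x_S+\hat y_S\|\leqslant\sqrt2\,\|\hat v_S\|,$$

and so

$$\nu(B)\leqslant\sqrt2\,\|\hat v_S\|/\|\hat v_R\|.\tag{5.3}$$

As in the proof of [17, Theorem 7.1], the vector $v'=(W\hat x,-W\hat y)$ belongs to $G(B^T)$. Its products $x_i'y_i'$ are negative on $S$. Moreover, $W^{-1}B^T=W^{-1}(WB)^TW^{-1}$ is psd. The same argument, with $R$ and $S$ interchanged, therefore gives

$$\nu(B^T)\leqslant\sqrt2\,\frac{\|v_R'\|}{\|v_S'\|}=\sqrt2\,\frac{\|\hat v_R\|}{t\|\hat v_S\|}.$$

Multiplying by (5.3) completes the proof of (5.2). ∎

REMARK 5.2. The exponent in (5.1) is best possible, and the constant cannot be lowered below $\frac14$. Indeed, for $n=2$ the set $\Gamma$ consists of the matrices with a zero row or column. In Example 4.1 we thus have $\gamma(A)=1$, $\hat t(A)=m^2$, and $\|A\|\sim2m$ as $m\to\infty$.

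## 6. CONTINUITY OF THE HANDICAP

Continuity of the handicap on **SU** is conjectured in [17, Remark 6.1] and asserted for order two in [17, Remark 4.2(ii)]. A restriction is needed even for order two. For $m>1$ and $\epsilon>0$ the sufficient matrix

$$\begin{bmatrix}1&m\epsilon\\-\epsilon&0\end{bmatrix}$$

has $1+4\hat\kappa=m$, and it tends to a psd matrix as $\epsilon\to0$. The next theorem determines all the points of continuity.

THEOREM 6.1. *For $A\in\mathbf{SU}\cap\mathbb R^{n\times n}$, $n\geqslant2$, the following are equivalent:*

(i) *$A\notin\Gamma$.*

(ii) *There is a constant $C$ such that $|\hat\kappa(B)-\hat\kappa(B')|\leqslant C\|B-B'\|^{1/2}$ for all sufficient $B,B'$ in a neighborhood of $A$.*

(iii) *The handicap, as a function on $\mathbf{SU}$, is continuous at $A$.*

(iv) *The handicap is bounded on the sufficient matrices in a neighborhood of $A$.*

(v) *All $\mathbf P_0$-matrices in a neighborhood of $A$ are sufficient.*

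*If $A\in\Gamma$, then for every $\kappa>\hat\kappa(A)$ there are $\mathbf P$-matrices with handicap $\kappa$ arbitrarily close to $A$.*

*Proof.* (i) $\Rightarrow$ (ii). We may assume that $\|A\|=1$. The set

$$\mathscr K=\{B\in\mathbf P_0\mid\|B-A\|\leqslant\gamma(A)/2\}$$

is compact, has diameter at most one, and does not meet $\Gamma$. By Theorem 5.3, $\hat t$ has a finite upper bound $t_0$ on $\mathscr K$. For $B\in\mathscr K$ and $\|x\|=1$ put

$$y=Bx,\qquad z=x*y,\qquad J=\operatorname{diag}(y)+\operatorname{diag}(x)B,$$

so that

$$(x+hu)*B(x+hu)=z+hJu+h^2\,u*Bu.\tag{6.1}$$

We show first that if $s_+(z)=0$, then any $n-1$ rows of $J$ are independent. In this case $z=0$, because $B$ is sufficient. Let $T=\{i\mid x_i\neq0\}$. Then $B_{TT}x_T=0$. Since $B\notin\Gamma$, the following hold:

(a) $B_{T-i,T-i}$ is nonsingular for $i\in T$;

(b) $B_{T,T+k}$ has independent rows for $k\notin T$;

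(c) $y_k\neq0$ for $k\notin T$, as otherwise $B_{T+k,T}x_T=0$.

By (c), the rows of $J$ are nonzero multiples of the rows $i\in T$ of $B$ and of the rows $e_k^T$, $k\notin T$. They become independent on deleting a row $i\in T$, by (a), or a row $k\notin T$, by (b).

By compactness there is now a $c\in(0,1]$ such that, for every such pair $(B,x)$, either $s_+(z)\geqslant c$ or every $(n-1)\times n$ submatrix of $J$ has $\sigma_{n-1}\geqslant c$.

Let $B\in\mathscr K\cap\mathbf P$ have $t=\hat t(B)>0$, and let $(x,Bx)$ be a maximizer with $\|x\|=1$. We claim that there is a vector $u$ with $\|u\|\leqslant1/c$ such that

$$s_+(z+hJu)\geqslant ch,\qquad s_-(z+hJu)=t\,s_+(z+hJu)\qquad\text{for}\quad0<h\leqslant1.\tag{6.2}$$

If $s_+(z)\geqslant c$, take $u=0$. Otherwise choose $i,j$ with $z_i<0<z_j$. Prescribing all components of $Ju$ except the $i$th, we find $u$ with $\|u\|\leqslant1/c$ and $Ju=e_j-\lambda e_i$ for some real $\lambda$. For small $h$ of either sign, the value of $ts_+-s_-$ at the vector (6.1) is $(t-\lambda)h+O(h^2)$. This value is nonnegative, so $\lambda=t$, and (6.2) follows.

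Now take $B'\in\mathscr K$ with $B'\neq B$. Put $t'=\hat t(B')$, $h=\|B-B'\|^{1/2}$, and $x'=x+hu$. By (6.1), the vector $z'=x'*B'x'$ differs from $z+hJu$ by at most $C_1h^2$ in the $1$-norm, where $C_1=2c^{-2}+(1+c^{-1})^2$. With $p=s_+(z+hJu)$ we obtain

$$tp-C_1h^2\leqslant s_-(z')\leqslant t's_+(z')\leqslant t'(p+C_1h^2).$$

Since $p\geqslant ch$,

$$\hat t(B)-\hat t(B')\leqslant(1+t_0)C_1c^{-1}\|B-B'\|^{1/2}.\tag{6.3}$$

This is trivial if $\hat t(B)=0$. By (2.1), applied to $B+\epsilon I$, it extends to all $B\in\mathbf P_0$ with $\|B-A\|<\gamma(A)/2$. Interchanging $B$ and $B'$ gives (ii).

The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are clear.

(iv) $\Rightarrow$ (v). If $B\in\mathbf P_0$ is close to $A$, then $\hat t(B+\epsilon I)$ stays bounded as $\epsilon\downarrow0$. So $B$ is sufficient by (2.1).

(v) $\Rightarrow$ (i). Assume that $A\in\Gamma$. Regard the subsets of $N$ as the vertices of a cube, and call an edge *null* if the principal minors of $A$ at both of its ends vanish. There is a null edge, whereas the edges at $\varnothing$ are not null. As the cube is connected, some vertex $R$ lies on a null edge $\{R,R\triangle\{i\}\}$ and on an edge $\{R,R\triangle\{k\}\}$ which is not null.

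For $F=R\triangle\{k\}$ the matrix $B=\mathscr P_FA$ is thus defined. By Theorem 2.1, $b_{kk}=0$ and $b_{ik}b_{ki}=0$. By Theorem 2.2, $b_{ik}=b_{ki}=0$.

Put $B_\epsilon=B+\epsilon(I-e_ke_k^T)$ with $\epsilon>0$. Its principal minors not involving $k$ are positive. For $K\ni k$,

$$\det(B_\epsilon)_{KK}=\sum_{k\in L\subset K}\epsilon^{|K|-|L|}\det B_{LL}.$$

If $b_{kl}\neq0$ for some $l\in K$, then the term with $L=\{k,l\}$ is positive by Theorem 2.2, and so is the sum. Otherwise row $k$ of $(B_\epsilon)_{KK}$ is zero.

Adding $\epsilon'e_ie_k^T$ does not change row $k$. Hence $B_\epsilon+\epsilon'e_ie_k^T\in\mathbf P_0$ for all sufficiently small $\epsilon'>0$. By Theorem 2.2 this matrix is not sufficient. The map $\mathscr P_F$ is continuous near $B$ and takes $B$ to $A$. So there are matrices of $\mathbf P_0\setminus\mathbf{SU}$ arbitrarily close to $A$, and (v) fails.

Finally, let $A\in\Gamma$, $\kappa>\hat\kappa(A)$, and $\epsilon>0$. By Theorem 2.3(i), $\hat\kappa(A+\epsilon I)<\kappa$. Since the handicap is continuous on $\mathbf P$, we can choose $A'\in\mathbf P_0\setminus\mathbf{SU}$ with $\|A'-A\|<\epsilon$ and $\hat\kappa(A'+\epsilon I)<\kappa$. The function $\theta\mapsto\hat\kappa(A'+\theta I)$ is continuous on $(0,\epsilon]$, and by (2.1) it tends to infinity as $\theta\downarrow0$. It therefore takes the value $\kappa$, at a $\mathbf P$-matrix within $2\epsilon$ of $A$. ∎

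REMARK 6.1. The exponent $\frac12$ in (ii) cannot be increased. The matrix

$$A_\epsilon=\begin{bmatrix}1&2\\-1&\epsilon\end{bmatrix},\qquad0\leqslant\epsilon<\tfrac14,$$

belongs to $\mathbf P_0\setminus\Gamma$, and Theorem 2.3(ii) gives $\hat t(A_\epsilon)=2-2\sqrt{2\epsilon}+O(\epsilon)$.

REMARK 6.2. The handicap is continuous at any skew-symmetric matrix whose principal minors of even order are nonzero, although half of its principal minors vanish. It is discontinuous at the all-ones matrix of order three, which has no zero elements. It is also discontinuous at every matrix

$$\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}$$

of order at least three. These are the matrices arising from linear programming. Each has handicap zero, yet is a limit of $\mathbf P$-matrices with any prescribed positive handicap.
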